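# The Exact Regret Trade-off in Unsupervised Sensor Selection, for Any Number of Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening and diagnosis systems often run a cascade of costly tests and never learn whether the tests were right. For this unsupervised sensor selection (USS) problem with $K$ sensors and $T$ rounds, Verma et al. (2019) state that one algorithm has regret $O(\sqrt{KT\log T})$ under Strong Dominance (SD) and $O((K\log T)^{1/3}T^{2/3})$ under Weak Dominance (WD). We remove the number of sensors and every logarithm from each bound, and we determine which combinations of the two are possible. Let $L\le 1/2$ be the cost difference between the last and the first sensor. For every such cascade and $T\ge 1/L$, the minimax regret is $\Theta(\sqrt{LT})$ under SD and $\Theta((LT)^{2/3})$ under WD, with universal constants. No algorithm has both rates: the two worst-case regrets always satisfy $R_{\rm SD}^2R_{\rm WD}=\Omega(L^2T^2)$. We give a one-parameter algorithm that attains this whole frontier and also has logarithmic problem dependent regret. For two sensors we find the exact asymptotic constants.

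## 1 Introduction

A better prediction usually has to be paid for. A clinic can follow a questionnaire with a blood test and then a scan, and a checkpoint can send a bag through several detectors. The operator wants to know how far down the cascade it is worth going. Often the true state of the patient or the bag is never recorded, and the only evidence is how frequently the sensors disagree.

Hanawal et al. [1] formalized this as the USS problem and gave two conditions under which disagreements identify the best sensor. Under SD, a later sensor never spoils a correct prediction. Under WD, each sensor after the optimal one disagrees with it with probability smaller than its extra cost. Verma et al. [2, Theorem 3] state problem independent bounds for their algorithm USS-UCB, of order $\sqrt{KT\log T}$ under SD and $(K\log T)^{1/3}T^{2/3}$ under WD. They leave the dependence on $K$ open.

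We answer that question, and we also show that the two guarantees compete with each other. Our results are as follows.

- We give an algorithm, USS-OP, whose regret is $O(\sqrt{LT})$ under SD or $O((LT)^{2/3})$ under WD, according to its tuning (Theorem 2). Here $L\le1$ is the cost spread. The bounds contain no $K$, no $\log K$ and no $\log T$. They follow from a problem dependent bound that is also free of $K$ (Theorem 1).
- We consider a continuum of classes between SD and WD. For any cascade with $L\le 1/2$ and any algorithm, some tuning of USS-OP is as good up to a universal factor on all these classes at once (Theorem 3). In particular, the two uniform bounds stated in [2] cannot hold together for any algorithm.
- For two sensors we compute the trade-off with exact constants. The minimax regret under WD is $(1+o(1))(L^2(1-L)/e)^{1/3}T^{2/3}$ (Theorem 4).
- The worst-case upper bounds persist when the sensors are not ordered by accuracy, the WD inequalities are not strict, and the horizon is unknown (Section 5).

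### 1.1 Related Work

Verma, Hanawal and Hemachandra [3] analyze Thompson Sampling for USS. Under a transitivity assumption, they state the same pair of rates as [2]. A contextual version is studied in [4], assuming a positive WD margin.

Under SD, USS reduces to a bandit problem in which an arm reveals the rewards of all earlier arms [1]. For such one-sided feedback, Zhao and Chen [5] prove regret $O(\sqrt{T\log(KT)})$, the best earlier SD bound we know. They also prove a lower bound $\Omega(\sqrt{T\log K})$ for general rewards, so removing $K$ requires the structure of USS. Our first phase borrows their rule of playing the most informative plausible arm. Bounds of order $\tilde O(\sqrt T)$ for a continuum of nested actions are known for reserve prices [6], and chaining is combined with one-sided feedback in [7]. In these works rewards are observed. Under WD they cannot even be identified, and the sensors need not be nested.

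Our confidence widths have the shape of those of MOSS [8], and our concentration argument is Dudley's chaining [9]. The lower bounds use an inequality of Garivier et al. [10]. Trade-offs between worst-case guarantees were studied for bandits by Lattimore [11]. Our two-sensor rule is a one-sided form of Wald's sequential test [12], and Adusumilli [13] uses such tests to obtain exact minimax regret when sampling has a known cost. To our knowledge, the screening step that makes chaining applicable to USS and the trade-off between SD and WD are new.

## 2 USS Problem

There are $K$ sensors with known cumulative costs $C_1\le\dots\le C_K$. An instance $\theta$ is a distribution of $(Y,Y^1,\dots,Y^K)\in\{0,1\}^{K+1}$, where $Y$ is the label and $Y^j$ is the output of sensor $j$. In round $t$ an independent copy is drawn. The learner selects $I_t\in[K]$ using past observations and then sees $Y_t^1,\dots,Y_t^{I_t}$. The label is never revealed.

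Let $\gamma_j=\mathbb P\{Y^j\ne Y\}$, and let $i^\star$ be the largest minimizer of $C_j+\gamma_j$. The gaps and the expected regret of an algorithm $\mathcal A$ are
$$\Delta_j=C_j+\gamma_j-C_{i^\star}-\gamma_{i^\star},\qquad R_T(\mathcal A,\theta)=\mathbb E\sum_{t=1}^T\Delta_{I_t}.$$
For a class $\Theta$ of instances with the given costs, put $R_T(\mathcal A,\Theta)=\sup_{\theta\in\Theta}R_T(\mathcal A,\theta)$ and $R_T^\star(\Theta)=\inf_{\mathcal A}R_T(\mathcal A,\Theta)$.

Shifting all costs changes nothing. A sensor with $C_j-C_1>1$ is never optimal and can be deleted. We therefore take $C_1=0$ and $L:=C_K\le1$. We assume $L>0$, as otherwise sensor $K$ is optimal on all instances considered below. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

### 2.1 Strong and Weak Dominance

The disagreement probabilities $p_{ij}=\mathbb P\{Y^i\ne Y^j\}$ satisfy the triangle inequality, and $|\gamma_i-\gamma_j|\le p_{ij}$. Define an antisymmetric matrix by
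$$A_{ij}=C_j-C_i-p_{ij},\qquad A_{ji}=-A_{ij}\qquad(i\le j).$$
It satisfies
$$\Delta_j-\Delta_i\le A_{ij}\qquad\text{for } j<i. \tag{1}$$
Write $\xi_j=A_{i^\star j}$. By (1), $\xi_j\ge\Delta_j\ge0$ for $j<i^\star$. For $j>i^\star$,
$$\Delta_j=\xi_j+\kappa_j,\qquad \kappa_j:=p_{i^\star j}-(\gamma_{i^\star}-\gamma_j)=2\,\mathbb P\{Y^{i^\star}=Y\ne Y^j\}. \tag{2}$$
The quantities $\xi_j$ and $\kappa_j$ are those of [2]. We summarize them by
$$\xi=\min_{j>i^\star}\xi_j,\qquad \zeta=\min_{j<i^\star}\xi_j,\qquad \kappa=\max_{j>i^\star}\kappa_j .$$
If $i^\star=K$, set $\xi=L$ and $\kappa=0$. If $i^\star=1$, set $\zeta=\infty$.

**Definition 1 (Strong Dominance [1]).** The class $\Theta_{\rm SD}$ consists of the instances in which, almost surely, $Y^i=Y$ implies $Y^j=Y$ for all $j>i$.

**Definition 2 (Weak Dominance [1, 2]).** The class $\Theta_{\rm WD}$ consists of the instances with $\gamma_1\ge\dots\ge\gamma_K$ and $\xi>0$.

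The number $\kappa$ measures how often a later sensor spoils a correct prediction of $i^\star$. For $0\le\beta\le L$, let
$$\Theta_\beta=\{\theta\in\Theta_{\rm WD}:\kappa\le\beta\}.$$
Under SD, $\kappa_j=0$ and $\xi_j=\Delta_j>0$ for $j>i^\star$. On $\Theta_{\rm WD}$, $\kappa_j\le p_{i^\star j}\le L$. Hence
$$\Theta_{\rm SD}\subseteq\Theta_0\subseteq\Theta_\beta\subseteq\Theta_L=\Theta_{\rm WD}.$$

## 3 Algorithm Under WD Property

Throughout this section we assume only that $\xi\ge0$. Row $i^\star$ of $A$ is then nonnegative. Like USS-UCB, our algorithm looks for such a row, but it differs in two ways.

First, the two kinds of mistake have different prices. Stopping at $j<i^\star$ costs at most $\xi_j$, so this mistake is cheap whenever it is hard to detect. Going on to $j>i^\star$ costs $\xi_j+\kappa_j$, which can be large even when $\xi_j$ is tiny. Doubt should therefore be resolved toward later sensors at first, to collect data, and toward earlier sensors afterwards.

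Second, sensors that are each close to $i^\star$ can disagree with it on unrelated inputs. Estimating all the $p_{i^\star j}$ uniformly would then cost a logarithmic factor. We avoid this by screening with a crude version of the WD inequality. With high probability, any two survivors with similar costs have similar outputs, and chaining applies to them.

### 3.1 USS-OP

The name stands for "optimistic, then pessimistic". The inputs are a horizon $T\ge1/L$ and a precision
$$0<\varepsilon\le\varepsilon_+:=(L^2/T)^{1/3}.$$
We also write $\varepsilon_-=\sqrt{L/T}$, so that $\varepsilon_-\le\varepsilon_+\le L$.

Group the sensors by the value of $\lfloor TC_j\rfloor$, and let $G$ contain the last sensor of each group. Then $K\in G$ and $|G|\le2LT$. Define
$$N=\frac L{\varepsilon^2},\qquad n_k=2^k,\qquad \ell_k=1+\max\Big\{0,\log\frac N{n_k}\Big\},\qquad w_k=200\sqrt{\frac{L\ell_k}{n_k}}.$$

> **Algorithm USS-OP.** Set $U_0=K$. For epochs $k=0,1,\dots$, until $T$ rounds have been played:
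>
> 1. Select sensor $U_k$ for $n_k$ rounds. Let $G_k=\{j\in G:j\le U_k\}$.
> 2. From these rounds alone, compute the empirical values $\hat p_{ij}$ and $\hat A_{ij}$ for $i,j\in G_k$.
> 3. Screen: $\hat S_k=\{i\in G_k:\ \hat p_{ij}\le2(C_j-C_i)+w_k\text{ for all }j\in G_k,\ j>i\}$.
> 4. Test: $\hat B_k=\{i\in\hat S_k:\ \hat A_{ij}\ge-w_k\text{ for all }j\in\hat S_k\}$.
> 5. If $w_k>L$ or $\hat B_k=\emptyset$, set $U_{k+1}=U_k$. Otherwise set $U_{k+1}=\max\hat B_k$ if $n_k<N$, and $U_{k+1}=\min\hat B_k$ if $n_k\ge N$.

The sequence $U_k$ never increases, and only epochs with $n_k\le T$ are started. In the analysis we let the last of them run to completion. Call epoch $k$ *active* if $n_k\le T$ and $w_k\le L$. Since $1\le\ell_k/\ell_{k+1}\le1+\log2$ and $LT\ge1$,
$$0.54\,w_k\le w_{k+1}\le0.71\,w_k,\qquad\text{and}\qquad w_k\ge200/T\ \text{ if }n_k\le T. \tag{3}$$

### 3.2 Regret Analysis

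Let $b$ be the member of $G$ in the group of $i^\star$. The first lemma shows that $b$ can stand in for $i^\star$.

**Lemma 1.** *We have $\Delta_b\le2/T$, and $|A_{bj}-\xi_j|\le2/T$ for all $j\in G$. Each $j\in G\setminus\{b\}$ satisfies either $j<i^\star$ or $j>b$.*

*Proof.* All sensors from $i^\star$ to $b$ lie in one group, which gives the last claim. Since $\xi_b\ge0$, we have $p_{i^\star b}\le C_b-C_{i^\star}\le1/T$. Both $\Delta_b$ and $|A_{bj}-\xi_j|$ are at most $C_b-C_{i^\star}+p_{i^\star b}$, by the triangle inequality. ∎

Put $a_k=\min\{b,U_k\}$. In an active epoch let
$$V_k=\max\big(\{0\}\cup\{A_{a_kj}:j\in\hat B_k\}\big),$$
and set $V_k=0$ otherwise. The next lemma is where $K$ disappears.

**Lemma 2.** *In an active epoch $k$, the following hold conditionally on the earlier epochs.*

1. *If $U_k\ge b$, then $\mathbb P\{b\notin\hat B_k\}\le e^{-9\ell_k}$.*
2. *For all $x\ge1$, $\mathbb P\{V_k>2xw_k\}\le e^{-9\ell_kx}$. In particular, $\mathbb EV_k^2\le5w_k^2$.*

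The proof is in Appendix A. For $\sigma\ge\varepsilon$, define
$$H(\sigma)=\frac L{\sigma^2}\log\frac{e\sigma}\varepsilon,\qquad\text{so that}\qquad \frac L{\sigma^2}\le H(\sigma)\le\frac L{\sigma\varepsilon}. \tag{4}$$
We bound the regret on the two sides of $b$ separately.

**Proposition 1.** *Let $\sigma=\max\{\xi,\varepsilon\}$. USS-OP satisfies*
$$\mathbb E\sum_{t\le T}\Delta_{I_t}\mathbf 1\{I_t\le b\}\lesssim1+\frac{\varepsilon T}{(1+\zeta/\varepsilon)^3},\qquad 
\mathbb E\sum_{t\le T}\Delta_{I_t}\mathbf 1\{I_t>b\}\lesssim1+(\kappa+\sigma)H(\sigma).$$

The proof is in Appendix B. As $\sigma\le L$, (4) gives $\sigma H(\sigma)\ge1$. Adding the two bounds yields the following theorem.

**Theorem 1.** *Let $T\ge1/L$ and $0<\varepsilon\le\varepsilon_+$. For every $K$ and every instance with $\xi\ge0$, the regret of USS-OP satisfies*
$$R_T\lesssim\frac{(\kappa+\sigma)L}{\sigma^2}\log\frac{e\sigma}{\varepsilon}+\frac{\varepsilon T}{(1+\zeta/\varepsilon)^3},\qquad\sigma=\max\{\xi,\varepsilon\}.$$

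**Corollary 1.** *If $\varepsilon\in[\varepsilon_-,\varepsilon_+]$ and $\xi,\zeta>0$, then*
$$R_T\lesssim\frac{(\kappa+\xi)L\log(eLT)}{\xi^2}+\frac{L^2}{\zeta^2}.$$

*Proof.* For the first term, use $\sigma\ge\xi$ and $\sigma/\varepsilon\le\sqrt{LT}$. The second term of Theorem 1 is at most $\varepsilon^3T/\zeta^2\le L^2/\zeta^2$. ∎

When $i^\star<K$, (2) gives $\kappa+\xi\le\max_{j>i^\star}\Delta_j$. So a maximum replaces the sum in the bound $O(\sum_{j>i^\star}\Delta_j\log T/\xi^2)$ of [2, Corollary 1]. We now turn to problem independent bounds.

**Theorem 2.** *Let $T\ge1/L$ and $\varepsilon\in[\varepsilon_-,\varepsilon_+]$. For every $K$ and every instance with $\xi\ge0$, the regret of USS-OP satisfies*
$$R_T\lesssim\varepsilon T+\frac{\kappa L}{\varepsilon^2}.$$
*In particular, $\varepsilon=\varepsilon_-$ gives $R_T\lesssim\sqrt{LT}$ on $\Theta_{\rm SD}$, and $\varepsilon=\varepsilon_+$ gives $R_T\lesssim(LT)^{2/3}$ on $\Theta_{\rm WD}$.*

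*Proof.* By (4), $H(\sigma)\le L/\varepsilon^2$ and $\sigma H(\sigma)\le L/\varepsilon\le\varepsilon T$. Apply Theorem 1. ∎

## 4 Optimality of USS-OP

We show that Theorem 2 cannot be improved at any value of $\varepsilon$. Fix the costs, and let $J$ be the first sensor with $C_J=L$.

For $0\le2g\le p\le1$, define an instance $\theta(p,g)$ as follows. Draw $X\sim\text{Bernoulli}(p)$. Sensors $j<J$ output $0$, and sensors $j\ge J$ output $X$. The label satisfies $Y\le X$ and $\mathbb P\{X=1,Y=0\}=g$. The error rates are $p-g$ for $j<J$ and $g$ for $j\ge J$, so they are nonincreasing. These instances have the following properties.

- The instance $\theta(p,0)$ satisfies SD.
- In $\theta(L+\mu,0)$ with $\mu>0$, every $j<J$ has $\Delta_j\ge\mu$.
- In $\theta(L-\delta,g)$ with $\delta>0$, $i^\star$ is the last sensor of zero cost. We have $\xi_j=C_j>0$ for $i^\star<j<J$, while $\xi_j=\delta$ and $\Delta_j=\delta+2g$ for $j\ge J$. Thus WD holds, with $\kappa=2g$.

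For an algorithm $\mathcal A$, let $Q(\delta)$ be the expected number of rounds with $I_t\ge J$ under $\theta(L-\delta,g)$. It does not depend on $g$, because labels are hidden, and it is a polynomial in $\delta$. Taking $2g=\min\{\beta,L-\delta\}$ and letting $\delta\downarrow0$ gives
$$R_T(\mathcal A,\Theta_\beta)\ge\beta\,Q(0)\qquad(0\le\beta\le L). \tag{5}$$

A good guarantee under SD forces $Q$ to be large. Let $\mathrm{kl}$ denote the Bernoulli relative entropy and $h$ the binary entropy.

**Lemma 3.** *Suppose $R_T(\mathcal A,\Theta_{\rm SD})\le\varepsilon T$ with $\varepsilon>0$. For $0\le\delta<L$ and $0<\mu<1-L$,*
$$Q(\delta)\,\mathrm{kl}(L-\delta,L+\mu)\ge\Big(1-\frac{Q(\delta)}T\Big)\log\frac\mu\varepsilon-h\Big(\frac{Q(\delta)}T\Big).$$

**Proposition 2.** *Let $L\le1/2$ and $0<\varepsilon\le L/66$. If $R_T(\mathcal A,\Theta_{\rm SD})\le\varepsilon T$, then $\varepsilon\ge\varepsilon_-/60$, and*
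$$Q(\delta)\ge H(\max\{\delta,\varepsilon\})/7200\qquad\text{for }0\le\delta\le L/22.$$

Both proofs are in Appendix C. For two sensors, $\theta(L-\delta,g)$ has $\xi=\delta$. So when $\varepsilon\le\xi\le L/22$, the first term of Theorem 1, including its logarithm, is unavoidable for an algorithm with this SD guarantee.

**Theorem 3.** *Fix any cascade with $L\le1/2$, and let $T\ge1/L$. For every algorithm $\mathcal A$ there is an $\varepsilon\in[\varepsilon_-,\varepsilon_+]$ such that*
$$R_T(\mathcal A,\Theta_{\rm SD})\gtrsim\varepsilon T\qquad\text{and}\qquad R_T(\mathcal A,\Theta_\beta)\gtrsim\varepsilon T+\frac{\beta L}{\varepsilon^2}\quad\text{for all }\beta\in[0,L].$$
*Hence USS-OP with this $\varepsilon$ is as good as $\mathcal A$, up to a universal factor, on all these classes simultaneously.*

*Proof.* Let $\varepsilon_0=R_T(\mathcal A,\Theta_{\rm SD})/T$. Since $\Theta_{\rm SD}\subseteq\Theta_\beta$, we have $R_T(\mathcal A,\Theta_\beta)\ge\varepsilon_0T$.

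If $66\varepsilon_0\ge\varepsilon_+$, take $\varepsilon=\varepsilon_+$ and note that $\beta L/\varepsilon_+^2\le\varepsilon_+T$.

Otherwise $\varepsilon_0<L/66$. Proposition 2 applies to every positive number in $[\varepsilon_0,L/66]$, so $\varepsilon_0\ge\varepsilon_-/60$ and $Q(0)\ge L/(7200\varepsilon_0^2)$. Take $\varepsilon=66\varepsilon_0\in[\varepsilon_-,\varepsilon_+]$ and use (5). ∎

Minimizing over $\varepsilon$ in Theorems 2 and 3 gives the minimax rates. Multiplying the bounds in Theorem 3 gives the trade-off.

**Corollary 2.** *For every cascade with $L\le1/2$ and every $T\ge1/L$,*
$$R_T^\star(\Theta_{\rm SD})\asymp\sqrt{LT},\qquad R_T^\star(\Theta_\beta)\asymp\sqrt{LT}+(\beta LT^2)^{1/3},\qquad R_T^\star(\Theta_{\rm WD})\asymp(LT)^{2/3}.$$
*Every algorithm satisfies*
$$R_T(\mathcal A,\Theta_{\rm SD})^2\;R_T(\mathcal A,\Theta_{\rm WD})\gtrsim L^2T^2,$$
*and USS-OP satisfies the reverse inequality for every $\varepsilon\in[\varepsilon_-,\varepsilon_+]$.*

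Some restriction on $L$ is needed for the lower bounds: when $K=2$ and $L=1$, sensor 1 has zero regret on every instance.

**Discussion on earlier bounds.** By Corollary 2, an algorithm with regret $O(\sqrt{T\log T})$ on $\Theta_{\rm SD}$ has worst-case regret $\Omega(T/\log T)$ on $\Theta_{\rm WD}$, already for $K=2$. So the two bounds of [2, Theorem 3] cannot both hold uniformly over instances. The same applies to the pair in [3]. The proof in [2] introduces a threshold $\xi'<\xi$ and later optimizes it without this constraint. This omits the sensors after $i^\star$ that have a small margin $\xi_j$ and a large gap $\Delta_j$. Theorem 2 shows that each exponent stated there is nevertheless the correct minimax exponent.

### 4.1 Exact Constants for Two Sensors

**Theorem 4.** *Let $K=2$. Fix $0<\beta\le L<1$ and put $v=L(1-L)$. Let $T\to\infty$, with $\varepsilon=\varepsilon_T\to0$ and $\varepsilon^2T\to\infty$.*

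1. *If $R_T(\mathcal A,\Theta_{\rm SD})\le\varepsilon T$, then $R_T(\mathcal A,\Theta_\beta)\ge(1-o(1))\,\beta v/(e\varepsilon^2)$.*
2. *There is an algorithm, not depending on $\beta$, with*
$$R_T(\mathcal A,\Theta_{\rm SD})\le(1+o(1))\,\varepsilon T,\qquad R_T(\mathcal A,\Theta_\beta)\le(1+o(1))\max\Big\{\varepsilon T,\frac{\beta v}{e\varepsilon^2}\Big\}.$$

*Consequently $R_T^\star(\Theta_\beta)\sim(\beta v/e)^{1/3}T^{2/3}$, and in particular*
$$R_T^\star(\Theta_{\rm WD})\sim\Big(\frac{L^2(1-L)}e\Big)^{1/3}T^{2/3}.$$

The proof is in Appendix D.

## 5 Unknown Ordering of Sensors and Unknown Horizon

Section 3 never uses the order of the error rates. For an arbitrary order, $\xi\ge0$ and (2) still give $\kappa\le2L$ and $\Delta_K\le2L$. Knowledge of $T$ can be removed as well.

**Theorem 5.** *There is an algorithm that knows only the costs and has $R_T\lesssim(LT)^{2/3}$ for all $T\ge1$ and all instances with $\xi\ge0$, whatever the order of the error rates. Another such algorithm has $R_T\lesssim\sqrt{LT}$ on $\Theta_{\rm SD}$.*

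*Proof.* Use blocks of lengths $T'=1,2,4,\dots$. If $LT'<1$, select sensor $K$ throughout the block. This costs at most $2LT'\le2(LT')^{2/3}\le2\sqrt{LT'}$. Otherwise restart USS-OP with horizon $T'$, using $\varepsilon_+$ for the first claim and $\varepsilon_-$ for the second. The blocks started by round $T$ have $T'\le T$, and their bounds from Theorem 2 form a geometric sum. ∎

Thus the class defined by $\xi\ge0$ is learnable, contrary to [2, Proposition 1]. In the pair of instances used there, one of the gaps equals the difference between the two disagreement probabilities. Making the instances hard to distinguish therefore also makes that mistake cheap.

## 6 Conclusion

We determined, up to universal constants, which worst-case guarantees are simultaneously achievable under SD, under WD and on the classes between them. The answer depends on the cascade only through its cost spread, so the number of sensors does not affect the rates. One algorithm attains the whole frontier by choosing when to switch from optimism to pessimism.

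Our study is theoretical, and the numerical constants in USS-OP are large and have not been optimized. The exact minimax constant for three or more sensors remains open.

---

# Supplementary Material

## A Proof of Lemma 2

We use two standard results (see [14, Chapter 2]).

**Chernoff bounds.** If $\hat p$ is the mean of $n$ independent Bernoulli($p$) variables, then $\mathbb P\{\hat p\le p/2\}\le e^{-np/8}$. Also, $\mathbb P\{\hat p\ge2q\}\le e^{-nq/3}$ for every $q\ge p$.

**Bernstein's inequality.** Let $X$ be centered, with $|X|\le B$ and variance at most $v$. For $0<\lambda<3/B$,
$$\log\mathbb Ee^{\lambda X}\le\frac{v\lambda^2}{2(1-B\lambda/3)}.$$
The mean of $n$ independent copies of $X$ exceeds $z>0$ in absolute value with probability at most $2\exp(-nz^2/(2v+2Bz/3))$.

Condition on the earlier epochs, so that $G_k$ and $a=a_k$ are fixed. We drop the index $k$ from $n,\ell,w,V,\hat S,\hat B$. Put
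$$y=\frac{nw}{200}=\sqrt{nL\ell}=\frac{200\,\ell L}w\ge200\,\ell .$$
The condition $\varepsilon\le\varepsilon_+$ says that $LT\le(LN)^{3/2}$. Moreover $N\le ne^{\ell-1}$ and $nL\le y^2$. Since $3\log y\le0.08\,y$ for $y\ge200$,
$$|G|\le2(LN)^{3/2}\le y^3e^{3\ell/2}\le e^{y/10}. \tag{6}$$

**Step 1: screening.** Define the nonrandom set
$$S=\{i\in G_k:\ p_{ij}\le4(C_j-C_i)+2w\text{ for all }j\in G_k,\ j>i\},$$
and the event $F=\{a\notin\hat S\}\cup\{\hat S\not\subseteq S\}$.

If $j\in G_k$ and $j>a$, then $a=b$. Lemma 1 and (3) give $p_{aj}\le C_j-C_a+w/2$. Thus $a\in S$. By the second Chernoff bound, $a$ fails the screen against $j$ with probability at most $e^{-nw/6}$.

If $i\in G_k\setminus S$, fix $j\in G_k$ with $j>i$ and $p_{ij}>4(C_j-C_i)+2w$. Then $i\in\hat S$ requires $\hat p_{ij}\le p_{ij}/2$, which has probability at most $e^{-nw/4}$.

A union bound and (6) now give
$$\mathbb P(F)\le2|G|e^{-nw/6}\le e^{-y}. \tag{7}$$

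**Step 2: chaining.** Let $Z_j=\hat p_{aj}-p_{aj}$ and $D=\max_{j\in S}|Z_j|$. We claim that
$$\mathbb P\{D>xw/2\}\le10\,e^{-12\ell x}\qquad(x\ge1). \tag{8}$$

The variable $\mathbf 1\{Y^a\ne Y^i\}-\mathbf 1\{Y^a\ne Y^j\}$ lies in $[-1,1]$ and has second moment $p_{ij}$. By Bernstein's inequality,
$$\mathbb P\{|Z_i-Z_j|>xz\}\le2\exp\Big(-x\,\frac{nz^2}{2p_{ij}+4z/3}\Big)\qquad(x\ge1). \tag{9}$$

Let $m\ge0$ be the least integer with $L2^{-m}\le w$. For $0\le s\le m$, partition $[0,L]$ into $2^s$ dyadic intervals, nested across levels. In each interval containing the cost of a sensor of $S$, choose one such sensor as representative. At level $0$ choose $a$. For $j\in S$, let $\pi_s(j)$ be the representative of the level-$s$ interval containing $C_j$, and let $\pi_{m+1}(j)=j$. As $Z_a=0$,
$$Z_j=\sum_{s=0}^m\big(Z_{\pi_{s+1}(j)}-Z_{\pi_s(j)}\big).$$
The two sensors in the $s$-th link belong to $S$, and their costs differ by at most $L2^{-s}$. So they disagree with probability at most $4L2^{-s}+2w$.

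- For $s<m$ there are at most $2^{s+1}$ distinct links. Since $w<L2^{-s}$, each has disagreement probability at most $6L2^{-s}$. With $z_s=(w/16)(3/4)^s$, the fraction in (9) is at least
$$\frac{nz_s^2}{13L2^{-s}}=\frac{40000}{3328}\,\ell\Big(\frac98\Big)^s\ge12\ell+\frac{3s}2 .$$
The probability that some such link exceeds its threshold $xz_s$ is at most $\sum_{s\ge0}2^{s+2}e^{-12\ell x-3s/2}\le8e^{-12\ell x}$.
- For $s=m$ there are at most $|G|$ links, each with disagreement probability at most $6w$. With $z_m=w/4$, the fraction in (9) is at least $3nw/592\ge y$. By (6), the probability that some such link exceeds $xz_m$ is at most $2|G|e^{-xy}\le2e^{-12\ell x}$.

Since $\sum_{s\le m}z_s\le w/2$, this proves (8).

**Step 3: the two claims.** Outside $F$ we have $a\in\hat S\subseteq S$, and $|\hat A_{aj}-A_{aj}|\le D$ for all $j\in\hat S$.

Suppose $U_k\ge b$, so that $a=b$. If $F$ does not occur and $D\le w/2$, then Lemma 1 gives $\hat A_{bj}\ge-2/T-w/2\ge-w$ for all $j\in\hat S$. Hence $b\in\hat B$. By (7) and (8), the failure probability is at most $11e^{-12\ell}\le e^{-9\ell}$. This proves claim 1.

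For claim 2, first let $1\le x\le3L/w$, so that $12\ell x\le y$. Outside $F$, every $j\in\hat B$ has $\hat A_{ja}\ge-w$, and hence $A_{aj}\le w+D$. Therefore
$$\mathbb P\{V>2xw\}\le\mathbb P(F)+\mathbb P\{D>xw/2\}\le11e^{-12\ell x}\le e^{-9\ell x}.$$

Now let $x>3L/w$. For $j\ge a$ we have $A_{aj}\le L$. So $V>2xw$ requires some $j\in\hat S$ with $j<a$ and $p_{ja}>2xw>6L$. Since $j$ passed the screen, $\hat p_{ja}\le2L+w\le3L<p_{ja}/2$. By the first Chernoff bound and (6), this has probability at most $|G|e^{-50xy}\le e^{-9\ell x}$.

Finally, $\mathbb EV^2\le4w^2\big(1+\int_1^\infty2xe^{-9x}\,dx\big)\le5w^2$. ∎

## B Proof of Proposition 1

Sums over epochs run over those with $n_k\le T$.

**Case I: rounds with $I_t\le b$.** If $i^\star=1$, no member of $G$ precedes $b$, and these rounds cost at most $T\Delta_b\le2$. So assume $i^\star>1$.

Let $\tau$ be the first epoch with $U_{\tau+1}<b$, and set $\tau=\infty$ if there is none. If $\tau$ is finite, then epoch $\tau$ is active and $a_\tau=b$. In every epoch $l$, either $a_{l+1}=a_l$, or the epoch is active, $a_{l+1}<a_l$ and $a_{l+1}\in\hat B_l$. By (1), $\Delta_{a_{l+1}}\le\Delta_{a_l}+V_l$. Hence every round with $I_t\le b$ has gap at most $2/T+\sum_{l\ge\tau}V_l$.

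The Cauchy–Schwarz inequality, Lemma 2 and (3) give
$$\mathbb E\sum_{l\ge\tau}V_l\le\sum_k\sqrt{\mathbb P\{\tau=k\}}\sum_{l\ge k}\sqrt5\,w_l\le8\sum_kw_k\sqrt{\mathbb P\{\tau=k\}}.$$
Put $u_k=n_k/N$ and $r=\zeta/\varepsilon$. As $w_k=200\varepsilon\sqrt{\ell_k/u_k}$, it remains to show that
$$\Sigma:=\sum_k\sqrt{\frac{\ell_k\,\mathbb P\{\tau=k\}}{u_k}}\lesssim(1+r)^{-3}. \tag{10}$$

If $u_k<1$, the algorithm moves to $\max\hat B_k$, so $\tau=k$ requires $U_k\ge b$ and $b\notin\hat B_k$. Thus $\mathbb P\{\tau=k\}\le e^{-9\ell_k}\le u_k^9$. Since $\ell_k\le1/u_k$, the $k$-th term of $\Sigma$ is at most $u_k^3$. If $u_k\ge1$, the term is at most $u_k^{-1/2}$. So $\Sigma\lesssim1$, which proves (10) for $r$ below any fixed constant.

Now let $r>1$ be large enough that $200\sqrt{r(1+\log r)}\le r/4$. The terms with $u_k\le1/r$ sum to at most $2r^{-3}$. If $u_k>1/r$, then $\ell_k\le1+\log r$, and so $w_k\le\zeta/4$. On $\{\tau=k\}$, Lemma 1 and (3) give $V_k\ge\zeta-2/T>\zeta/2$. Apply Lemma 2 with $x=\zeta/(4w_k)\ge1$, for which
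$$\ell_kx=\frac{r\sqrt{u_k\ell_k}}{800}\ge\frac{\sqrt r}{800}.$$
The terms with $u_k>1/r$ therefore sum to at most a universal constant times
$$\sqrt{r(1+\log r)}\;e^{-9\sqrt r/1600}\lesssim r^{-3}.$$
This proves (10) and the first bound.

**Case II: rounds with $I_t>b$.** Let $q_k=\mathbb P\{U_k>b\}$ and
$$X_k=\max\{A_{bU_k},0\}\,\mathbf 1\{U_k>b\}\le L.$$
We first show by induction that
$$\mathbb EX_k^2\le25\,w_k^2. \tag{11}$$
For $k=0$, use $w_0\ge L$. If $w_k>L$, then $X_{k+1}\le L\le2w_{k+1}$ by (3). Now let epoch $k$ be active and suppose $U_{k+1}>b$. Then $U_k>b$ and $a_k=b$. Either $U_{k+1}\in\hat B_k$ and $X_{k+1}\le V_k$, or $\hat B_k=\emptyset$ and $X_{k+1}=X_k$. By Lemma 2,
$$\mathbb EX_{k+1}^2\le5w_k^2+e^{-9}\,\mathbb EX_k^2\le6w_k^2\le25w_{k+1}^2 .$$

By (2), Lemma 1, (11) and the Cauchy–Schwarz inequality, the regret in Case II is at most
$$2+\sum_kn_k(\mathbb EX_k+\kappa q_k)\le2+\sum_kn_k\big(5w_k\sqrt{q_k}+\kappa q_k\big). \tag{12}$$

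Let $k^\star\ge0$ be the least integer with $w_{k^\star}\le\sigma/4$. If $n_k\ge2\cdot800^2H(\sigma)$, then $N/n_k\le\sigma^2/\varepsilon^2$. This gives $\ell_k\le2\log(e\sigma/\varepsilon)$ and hence $w_k\le\sigma/4$. As $H(\sigma)\ge1$, we conclude that $n_{k^\star}\lesssim H(\sigma)$.

Consider an epoch $k\ge k^\star$ with $n_k\le T$. It is active because $\sigma\le L$. We claim that $b\in\hat B_k$ and $V_k\le2w_k$ together imply $U_{k+1}\le b$.

- If $\sigma=\varepsilon$, then $w_k\le\varepsilon/4$ forces $n_k\ge N$. So $U_{k+1}=\min\hat B_k\le b$.
- If $\sigma=\xi$, then every $j\in G$ with $j>b$ has $A_{bj}\ge\xi-2/T>2w_k$. So no such $j$ belongs to $\hat B_k$.

Lemma 2 now gives $q_{k+1}\le2e^{-9}q_k$, and hence $q_k\le16^{-(k-k^\star)}$ for $k\ge k^\star$.

Both $n_k$ and $n_kw_k$ grow by a factor of at least $1.08$ per epoch, by (3). So the terms of (12) with $k\le k^\star$ sum to at most a universal constant times $n_{k^\star}(w_{k^\star}+\kappa)$. Each later term is at most $2^{-(k-k^\star)}n_{k^\star}(5w_{k^\star}+\kappa)$. Therefore (12) is $\lesssim1+(\sigma+\kappa)H(\sigma)$. ∎

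## C Proofs of Lemma 3 and Proposition 2

*Proof of Lemma 3.* We use [10, Lemma 1]: for any two laws $\mathbb P,\mathbb P'$ and any random variable $Z\in[0,1]$,
$$\mathrm{KL}(\mathbb P,\mathbb P')\ge\mathrm{kl}(\mathbb EZ,\mathbb E'Z).$$
Let $\mathbb P$ and $\mathbb P'$ be the laws of the history under $\theta(L-\delta,0)$ and $\theta(L+\mu,0)$. A round with $I_t<J$ shows only zeros, and a round with $I_t\ge J$ shows one copy of $X$. By the chain rule, $\mathrm{KL}(\mathbb P,\mathbb P')=Q(\delta)\,\mathrm{kl}(L-\delta,L+\mu)$.

Let $Z$ be the fraction of rounds with $I_t<J$. Then $\mathbb EZ=1-Q(\delta)/T$, and the SD guarantee gives $\mathbb E'Z\le\varepsilon/\mu$. Conclude with $\mathrm{kl}(u,u')\ge u\log(1/u')-h(u)$ and $h(u)=h(1-u)$. ∎

*Proof of Proposition 2.* Let $\sigma=\max\{\delta,\varepsilon\}$ and $\mu=11\sigma\le L/2$. Then $L\le L+\mu\le3/4$. The bound $\mathrm{kl}(u,u')\le(u-u')^2/(u'(1-u'))$ gives
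$$\mathrm{kl}(L-\delta,L+\mu)\le576\,\sigma^2/L.$$
If $Q(\delta)\le T/2$, the right side of Lemma 3 is at least $\frac12\log(11\sigma/\varepsilon)-\log2\ge\frac12\log(e\sigma/\varepsilon)$. Hence
$$Q(\delta)\ge\min\{T/2,\ H(\sigma)/1152\}. \tag{13}$$

Apply this with $\delta=3\varepsilon$. The SD instance $\theta(L-3\varepsilon,0)$ has regret at least $3\varepsilon Q(3\varepsilon)$, so $Q(3\varepsilon)\le T/3$. Then (13) and (4) give $L/(9\varepsilon^2)\le1152\,T/3$. Thus $L/\varepsilon^2\le3600\,T$, which is the first claim.

For general $\delta$, we now have $H(\sigma)\le L/\varepsilon^2\le3600\,T$. So (13) gives the second claim. ∎

## D Proof of Theorem 4

**Part 1.** Apply Lemma 3 with $\delta=0$ and $\mu=\sqrt e\,\varepsilon$. We have $\mathrm{kl}(L,L+\mu)\sim e\varepsilon^2/(2v)$ and $\log(\mu/\varepsilon)=1/2$. Along the horizons where $Q(0)\le v/(e\varepsilon^2)$, we have $Q(0)/T\to0$, so the right side of Lemma 3 tends to $1/2$. In all cases, then, $Q(0)\ge(1-o(1))\,v/(e\varepsilon^2)$. Now use (5).

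**Part 2.** Let $s=\sqrt e\,\varepsilon/2$ and $d=v/(4s)$, and take $T$ large enough that $s<1$. Define
$$X_t=\mathbf 1\{Y_t^1\ne Y_t^2\},\qquad W_n=\sum_{t\le n}(X_t-L-s),\qquad\nu=\inf\{n:W_n\le-d\}.$$
The algorithm selects sensor 2 up to round $\nu$ and sensor 1 afterwards.

*Case I: $i^\star=1$.* Here $p_{12}=L-\xi$, so the increments of $W$ have mean $-(\xi+s)$. Since $W_{\nu\wedge T}\ge-d-2$, Wald's identity gives $\mathbb E[\nu\wedge T]\le(d+2)/(\xi+s)$. By (2),
$$R_T=(\xi+\kappa)\,\mathbb E[\nu\wedge T]\le(d+2)\max\{1,\kappa/s\}.$$
We have $d+2=o(\varepsilon T)$ and $(d+2)/s\sim v/(e\varepsilon^2)$. Both claimed bounds follow in this case, since $\kappa=0$ under SD.

*Case II: $i^\star=2$.* Write $p=p_{12}=L+\mu$. By (1), $0\le\Delta_1\le\mu$, so $R_T\le T\mu\,\mathbb P\{\nu<\infty\}$. If $\mu\le s$, this is at most $\varepsilon T$.

For $\mu>s$, let $\lambda=2(\mu-s)/(v+2\mu)\in(0,1)$. We have $p(1-p)\le v+\mu$ and $1-\lambda/3\ge(v+\mu)/(v+2\mu)$. Bernstein's bound on the moment generating function gives
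$$\log\mathbb Ee^{\lambda(p-X_t)}\le\frac{(v+2\mu)\lambda^2}2=\lambda(\mu-s).$$
Thus $e^{-\lambda W_n}$ is a nonnegative supermartingale started at $1$. The maximal inequality yields
$$\mathbb P\{\nu<\infty\}\le e^{-\lambda d}=\exp\Big(-\frac{\mu-s}{2s}\cdot\frac v{v+2\mu}\Big).$$
Put $\varrho=v/(v+2\sqrt s)$, which is less than $1$ and tends to $1$. For $s<\mu\le\sqrt s$,
$$\mu e^{-\lambda d}\le\mu\,e^{-\varrho(\mu-s)/(2s)}\le\frac{2s}\varrho\,e^{-1+\varrho/2}\le\frac\varepsilon\varrho .$$
For $\mu>\sqrt s$, use that $\mu\le1$ and that $\lambda$ increases with $\mu$:
$$\mu e^{-\lambda d}\le\exp\big(-\varrho(s^{-1/2}-1)/2\big)=o(\varepsilon).$$
So $R_T\le(1+o(1))\,\varepsilon T$, uniformly over Case II.

**Minimax regret.** Take $\varepsilon=(\beta v/(eT))^{1/3}$, for which $\varepsilon T=\beta v/(e\varepsilon^2)$. Part 2 gives $R_T^\star(\Theta_\beta)\le(1+o(1))\,\varepsilon T$. Conversely, an algorithm with regret at most $\varepsilon T$ on $\Theta_\beta$ has the same guarantee on $\Theta_{\rm SD}$. By Part 1, its regret on $\Theta_\beta$ is at least $(1-o(1))\,\varepsilon T$. ∎
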